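# More Samples Can Hurt: Exact Risk and Optimal Averaging for Low-rank Covariance Matrix Estimation from Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

A quadratic sketch averages $T$ samples and records $m$ noisy quadratic forms of the average. An error rate proportional to $1/\sqrt{mT}$ has been claimed for this model. We show that the smallest achievable error can instead increase with $T$. We consider Gaussian samples, Gaussian sensing vectors, and a rank-$r$ covariance matrix in dimension $d$ with a Gaussian factor prior. We take $1\ll r\ll d$, $m/(rd)\to\alpha$, and Gaussian noise at a fixed positive noise-to-signal ratio. We determine the limiting Bayes risk for the population covariance at every value of $T/r$. If $\alpha<1/2$, there is a finite critical value of $T/r$: below it the sketch is informative, and above it no estimator asymptotically improves on the zero matrix. We then allow each sensor its own averaging weights, of size $O(1/r)$, and prove that no such scheme has relative risk below $1-\alpha$. For $\alpha<1$, averaging just $T\sim m/d$ samples attains this bound as the noise ratio tends to zero. Arbitrarily many samples do worse, by a factor that approaches four as $\alpha\uparrow1$.

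## 1. Introduction

Compressive covariance sketching estimates a covariance matrix $\Sigma^*$ without storing the samples $x_1,\dots,x_T$. In the quadratic measurement model [1, 2], sensor $i$ reports
$$y_i=\frac1T\sum_{t=1}^T(a_i^\top x_t)^2+\eta_i=a_i^\top\Sigma_Ta_i+\eta_i,$$
where $\Sigma_T$ is the sample covariance matrix. A measured matrix of rank $r$ can be recovered stably from $O(rd)$ such measurements [2, 3]. The paper [1] treats the population matrix $\Sigma^*$ as the target. Its Corollary 9 states Frobenius error bounds proportional to $1/\sqrt{mT}$, and almost all of its tabulated experiments use $m<rd$.

This raises the question of how much the sample size can really contribute. Increasing $T$ brings $\Sigma_T$ closer to $\Sigma^*$. It also raises the rank of $\Sigma_T$ and flattens its spectrum, which makes $\Sigma_T$ harder to recover from a fixed number of measurements. We resolve this competition exactly and find that the second effect can dominate.

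The closest earlier results concern estimation of the measured matrix itself. For rank proportional to dimension, Maillard, Troiani, Martin, Krzakala and Zdeborová [4] derived its Bayes risk, and Xu, Maillard, Zdeborová and Krzakala [5] proved the formula for a class of rotationally invariant priors. Fixed ranks belong to the theory of multi-index models [6], and message passing with rank-one measurements is studied in [7]. The special case $T/r\to\infty$ of our formula is the small-width curve of [4], which we do not claim as new. In these works there is no sampling step between the target and the measurements. For $T<r$ uncompressed samples, the exact subspace risk is given in [8]. Particular estimators are known to deteriorate with more data [9]. The deterioration found here affects the optimal estimator, because it occurs in the averaging that precedes estimation.

Our proofs use the cavity method [10], a weak side observation to make overlaps concentrate [11], and a two-replica argument for conditional Gaussianity [12, 13]. Under the Gaussian model and scaling of Assumption 1, our contributions are as follows:

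- We compute the limiting Bayes risk for $\Sigma^*$ with a flat spectrum, for every limit of $T/r$. We locate the critical sample size beyond which all information is lost to leading order.
- For every bounded population spectrum and all sensor-dependent averaging weights of size $O(1/r)$, we show that the risk is asymptotically at least the error of the best rank-$m/d$ approximation of $\Sigma^*$.
- For a flat spectrum and $\alpha<1$, we show that uniform averaging of $T\sim m/d$ samples attains this bound in the small-noise limit, and that no other limiting value of $T/r$ does.

## 2. Compressive Covariance Sketching

### 2.1. The Quadratic Measurement Model

Let $G\in\mathbb R^{d\times r}$ have independent standard Gaussian entries. Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r)$ be deterministic, with $\gamma_1\ge\dots\ge\gamma_r\ge0$. The population covariance and the samples are
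$$\Sigma^*=\frac1dG\Gamma G^\top,\qquad x_t=\frac1{\sqrt d}G\Gamma^{1/2}\zeta_t,\qquad \zeta_t\sim N(0,I_r).$$
For $r\ll d$, the nonzero eigenvalues of $\Sigma^*$ are close to the $\gamma_j$. We call $\Gamma=I$ the *flat spectrum*. Up to scaling, this is the model used in the experiments of [1].

The sensing vectors are $a_i\sim N(0,I_d)$ and the noise is $\eta_i\sim N(0,\delta^2)$. The variables $G,\zeta_t,a_i,\eta_i$ are all independent.

### 2.2. Averaging Schemes

An *averaging scheme* is a finite deterministic array of weights $w_{it}\ge0$ with $\sum_tw_{it}\le1$ for each $i$. Its measurements are
$$y_i=\sum_tw_{it}(a_i^\top x_t)^2+\eta_i,\qquad i=1,\dots,m.$$
The model of [1] is *uniform averaging*, with $w_{it}=1/T$ for $t\le T$. Other examples are sliding windows, exponential forgetting, and a fresh batch of samples for each sensor. We study the normalized Bayes risk
$$\mathcal R_d=\frac1r\inf_{\widehat\Sigma}\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2,$$
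where the infimum runs over all functions of $(a_i,y_i)_{i\le m}$. For the flat spectrum, the zero estimator has normalized risk $1+(r+1)/d$.

## 3. Main Theories

We first fix the asymptotic regime and then state the results. The proofs are in the appendices.

### 3.1. Backgrounds and Assumptions

**Assumption 1.** *As $d\to\infty$,*
$$r\to\infty,\qquad r/d\to0,\qquad m/(rd)\to\alpha\in(0,\infty),\qquad \delta^2=\sigma^2r,$$
*where $\sigma>0$ is fixed.*

For the flat spectrum, $a_i^\top\Sigma^*a_i$ has variance about $2r$. Thus $\sigma^2/2$ is the noise-to-signal ratio.

For $\tau\in(0,\infty)$, let $\mu_\tau$ be the Marchenko–Pastur law, that is, the limiting eigenvalue distribution of $T^{-1}\sum_{t\le T}\zeta_t\zeta_t^\top$ when $T/r\to\tau$ [14]. It has mean $1$, variance $1/\tau$, and an atom of mass $(1-\tau)_+$ at zero. The rest of its support is $[(1-\tau^{-1/2})^2,(1+\tau^{-1/2})^2]$. Let $\mu_\infty$ be the point mass at $1$.

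For $x\ge0$, define
$$c(x)=\Big(1-\frac1x\Big)_+,\qquad g(x)=x\big(1-c(x)^2\big)=\begin{cases}x,&x\le1,\\2-1/x,&x\ge1,\end{cases}$$
with $c(0)=0$. The function $c$ is the familiar eigenvector overlap in spiked random matrices [15]. Let $\beta>0$ be the unique solution of
$$\Psi(\beta):=\sigma^2\beta+2\int g(\beta s^2)\,d\mu_\tau(s)=4\alpha.\tag{1}$$
The solution exists and is unique because $\Psi$ is continuous, vanishes at zero, and has slope at least $\sigma^2$. Finally, set
$$R(\alpha,\sigma,\tau)=1-\int c(\beta s^2)^2\,d\mu_\tau(s),\qquad R(\alpha,\sigma,0)=1.$$

### 3.2. Statistical Properties

**Theorem 2 (Exact risk).** *Suppose that Assumption 1 holds, $\Gamma=I$, and the averaging is uniform with $T/r\to\tau\in[0,\infty]$. Then $\mathcal R_d\to R(\alpha,\sigma,\tau)$.*

**Remark 3.** The limit is always positive. Hence no estimator satisfies $\|\widehat\Sigma-\Sigma^*\|_F^2=o_P(r)$, however fast $T$ grows. Otherwise its projection onto the Frobenius ball of radius $2\sqrt r$ would have vanishing normalized risk. An error bound carrying the factor $T^{-1/2}$, such as the conclusion of Corollary 9 in [1], therefore cannot hold in this regime for any estimator.

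The next result describes when additional samples are harmful.

**Corollary 4 (Critical sample size).** *Fix $\alpha,\sigma>0$.*

*(a) For $\tau\in(0,\infty]$, we have $R(\alpha,\sigma,\tau)=1$ if and only if*
$$\alpha\le\alpha_c(\tau):=\frac{\sigma^2+2+2/\tau}{4(1+\tau^{-1/2})^4}.$$
*The threshold $\alpha_c$ increases strictly with $\tau$, from $0$ to $(2+\sigma^2)/4$. Thus, if $\alpha<(2+\sigma^2)/4$, there is a finite $\tau_c$ such that $R<1$ for $0<\tau<\tau_c$ and $R=1$ for $\tau\ge\tau_c$.*

*(b) If $\alpha>(2+\sigma^2)/4$, put $\theta=1-\alpha+\sqrt{(1-\alpha)^2+\sigma^2/2}\in(0,1)$. Then $R(\alpha,\sigma,\infty)=2\theta-\theta^2$ and, as $\tau\to\infty$,*
$$R(\alpha,\sigma,\tau)=R(\alpha,\sigma,\infty)+\frac{2\theta\,[\sigma^2(3-5\theta)-4\theta^3]}{(\sigma^2+2\theta^2)\,\tau}+O(\tau^{-3/2}).$$
*In particular, if $4\theta^3>\sigma^2(3-5\theta)$, every sufficiently large finite $\tau$ is strictly better than $\tau=\infty$.*

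One might hope to do better by giving different sensors different samples or weights. Our second theorem limits what this can achieve.

**Theorem 5 (Lower bound for averaging schemes).** *Suppose that Assumption 1 holds. Fix $K<\infty$ and assume $\gamma_1\le K$. For every sequence of averaging schemes with $w_{it}\le K/r$,*
$$\mathcal R_d\ge\frac1r\sum_{j>m/d}\gamma_j^2-o(1).$$
*In particular, $\liminf\mathcal R_d\ge1-\alpha$ for the flat spectrum.*

In this sense, $m$ measurements reveal at most $m/d$ dimensions of the signal. The theorem places no restriction on the total number of samples, and it holds for every fixed $\sigma>0$. For the flat spectrum, it cannot be improved uniformly in $\sigma$.

**Corollary 6 (Optimal sample size).** *Fix $\alpha\in(0,1)$ and let $R_0(\alpha,\tau)=\lim_{\sigma\downarrow0}R(\alpha,\sigma,\tau)$. Then*
$$R_0(\alpha,\tau)=1-\tau\ \text{ for }\tau\le\alpha,\qquad R_0(\alpha,\tau)>1-\alpha\ \text{ for }\tau>\alpha.$$
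*Thus $\tau=\alpha$, or $T\sim m/d$, is the unique optimal sample size in this limit, and it attains the bound of Theorem 5. By comparison, $R_0(\alpha,\infty)$ equals $1$ for $\alpha\le1/2$ and $4\alpha(1-\alpha)$ for $\alpha\ge1/2$.*

## 4. Numerical Illustration

Table 1 lists exact values from Corollary 6. At $m=rd/2$, averaging $r/2$ samples recovers half of the squared norm of $\Sigma^*$, while averaging arbitrarily many recovers none of it. At $m=rd/16$, Corollary 4 shows that $T=r$ is already too many.

*Table 1: Limiting normalized risk for the flat spectrum as $\sigma\downarrow0$.*

| $m/(rd)$ | $1/16$ | $1/2$ | $3/4$ | $9/10$ |
|---|---|---|---|---|
| $T\sim m/d$ | $15/16$ | $1/2$ | $1/4$ | $1/10$ |
| $T/r\to\infty$ | $1$ | $1$ | $3/4$ | $9/25$ |

## 5. Conclusion and Discussion

In a Gaussian quadratic sketch with $m$ proportional to $rd$, the sample size is a design parameter whose best value can be finite. With a flat spectrum, $\alpha<1$, and small noise, it is best to average about $m/d$ samples and discard the rest.

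Our results concern Bayes risk under a Gaussian factor prior, and we make no claim about computational efficiency. The small-noise limit is taken after $d\to\infty$, so exactly noiseless measurements are not covered. It remains open whether Theorem 5 holds without the bound on the weights, and what the optimal scheme is at a fixed noise level.

## A. Appendices

### A.1. Technical Lemmata

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $A\cdot B=\operatorname{tr}(A^\top B)$. With $z_i=G^\top a_i/\sqrt d$, the measurements are
$$y_i=z_i^\top W_iz_i+\eta_i,\qquad W_i=\Gamma^{1/2}\Big(\sum_tw_{it}\zeta_t\zeta_t^\top\Big)\Gamma^{1/2}.$$
The $W_i$ are independent of $G$, the sensing vectors, and the noise. In this subsection we condition on them and treat them as known positive semidefinite matrices.

Fix $\epsilon\in(0,1/4)$. We also reveal a variable $h$, uniform on $[\epsilon,2\epsilon]$, and a side observation
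$$Y=\sqrt h\,G+Z,$$
where $Z$ is an independent standard Gaussian matrix. For a finite set $\mathcal J$ of sensors, let $\mathcal F$ be generated by $h$, $Y$ and $(a_i,y_i)_{i\in\mathcal J}$. Write $\langle\cdot\rangle$ for the posterior expectation over $G$ given $\mathcal F$. Put
$$\bar G=\langle G\rangle,\qquad Q=\bar G^\top\bar G/d,$$
and let $P$ be $Q$ with its eigenvalues truncated at $1$.

Independent posterior draws, or *replicas*, are denoted $G^1,G^2$. Each has the same joint law with the data as $G$. The symbols $O$ and $o$ may depend on $\epsilon$, $\sigma$ and stated norm bounds. They are uniform in $\mathcal J$ and $(W_i)_{i\in\mathcal J}$.

The standard Gaussian singular value bounds [16] give
$$\|G^\top G/d-I\|+\|G^\top Z/d\|=O(\sqrt{r/d})\quad\text{in every }L^p.\tag{2}$$
Since $\bar G^\top\bar G\preceq\langle G^\top G\rangle$, we have $\|Q\|=O(1)$ and $\|Q-P\|=o(1)$ in every $L^p$. Also, $\|z_i\|=O(\sqrt r)$ in every $L^p$. By Jensen's inequality, moment bounds pass to conditional expectations.

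**Lemma 7.** *Let $\mathcal C$ be the $rd\times rd$ posterior covariance matrix of $G$, and let $0\preceq H\preceq KI$ be deterministic. Then:*

*(a) $\mathbb E\|\mathcal C\|_F^2\le rd/\epsilon$;*

*(b) $\mathbb E\|G^{1\top}G^2/d-P\|_F^2+\mathbb E\|\bar G^\top G^1/d-P\|_F^2=o(r)$;*

*(c) $\mathbb E\|\langle GHG^\top\rangle/d-\bar GH\bar G^\top/d\|_F^2=o(r)$.*

*Consequently, if $\gamma_1\le K$,*
$$\mathbb E\|\Sigma^*-\langle\Sigma^*\rangle\|_F^2=\operatorname{tr}\Gamma^2-\mathbb E\operatorname{tr}(\Gamma P\Gamma P)+o(r).\tag{3}$$

*Proof.* At a fixed value of $h$, the Gaussian channel identity [17], applied conditionally on the sensor data, reads
$$\frac{d}{dh}\mathbb E\operatorname{tr}\mathcal C=-\mathbb E\|\mathcal C\|_F^2.$$
Since $0\le\mathbb E\operatorname{tr}\mathcal C\le rd$, integration over $[\epsilon,2\epsilon]$ proves (a).

Let $\mathcal C_0=\langle(G-\bar G)(G-\bar G)^\top\rangle$. This is the sum of the $r$ diagonal blocks of $\mathcal C$, so $\mathbb E\|\mathcal C_0\|_F^2\le r^2d/\epsilon$. Now
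$$\big\langle\|(G^1-\bar G)^\top(G^2-\bar G)\|_F^2\big\rangle=\|\mathcal C_0\|_F^2,\qquad \big\langle\|\bar G^\top(G^1-\bar G)\|_F^2\big\rangle\le\|\bar G\bar G^\top\|_F\|\mathcal C_0\|_F.$$
After division by $d^2$, their expectations are $O(r\cdot r/d)$ and $O(r\sqrt{r/d})$. This proves (b).

Part (c) follows from $0\preceq\langle GHG^\top\rangle-\bar GH\bar G^\top\preceq K\mathcal C_0$. Finally, the left side of (3) equals $\mathbb E\|\Sigma^*\|_F^2-\mathbb E\|\langle\Sigma^*\rangle\|_F^2$. Apply (2) and (c). □

**Lemma 8.** *Let $\psi_i=2\delta^{-2}(y_i-z_i^\top W_iz_i)W_iz_i$, regarded as a function of $G$. If $B$ is an $\mathcal F$-measurable $r\times r$ matrix with $\|B\|\le K$, then*
$$\mathbb E\big[B\cdot((1+h)P-hI)\big]=\frac1d\sum_{i\in\mathcal J}\mathbb E\big[\langle z_i\rangle^\top B\langle\psi_i\rangle\big]+o(r).$$

*Proof.* The posterior density is smooth and has Gaussian decay. The gradient of its logarithm therefore has posterior mean zero:
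$$(1+h)\bar G-\sqrt h\,Y=\frac1{\sqrt d}\sum_{i\in\mathcal J}a_i\langle\psi_i\rangle^\top.$$
Multiply on the left by $\bar G^\top/d$ and take the inner product with $B$. By (2), $\bar G^\top Y/d=\langle G^\top Y/d\rangle$ differs from $\sqrt h\,I$ by $o(1)$ in expected spectral norm. The same is true of $Q$ and $P$. □

The next lemma computes the contribution of one sensor. For $W\succeq0$ and $0\preceq X\preceq I$, define
$$\Phi_W(X)=\frac{4(I-X)WXW}{\delta^2+2\operatorname{tr}(W^2-WXWX)}.$$

**Lemma 9.** *Add a sensor $(a,y)$ that is not in $\mathcal J$, whose matrix $W$ satisfies $\|W\|\le K$. Let $z,\psi$ be its associated variables, and let $\langle\cdot\rangle_+$ be the new posterior expectation. If $B$ is $\mathcal F$-measurable and $\|B\|\le K$, then*
$$\mathbb E\big[\langle z\rangle_+^\top B\langle\psi\rangle_+\big]=\mathbb E\big[B\cdot\Phi_W(P)\big]+o(1),$$
*where $P$ refers to the posterior before the addition.*

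*Proof.* It suffices to consider an arbitrary sequence of choices of $\mathcal J,W,B$ and the other sensor matrices. This gives the stated uniformity. Set
$$\omega=\langle z\rangle,\qquad b=\omega^\top W\omega+\operatorname{tr}(W(I-Q)),\qquad \widetilde y=\frac{y-b}{\sqrt r},$$
and define the following functions of $G$:
$$u=\frac{z^\top Wz-b}{\sqrt r},\qquad v=\frac{(z-\omega)^\top BW\omega}{\sqrt r},\qquad \xi=\frac{\widetilde y-u}{\sigma}.$$
At the true $G$, the variable $\xi$ is standard Gaussian and independent of $(\mathcal F,a,G)$. Since $\psi=2\xi Wz/\delta$, we have $\mathbb E[\omega^\top B\langle\psi\rangle_+]=0$. The quantity to be computed is therefore $J_1+J_2$, where
$$J_1=\frac2\sigma\mathbb E\big[\langle v\rangle_+\langle\xi\rangle_+\big],\qquad J_2=\frac2\delta\mathbb E\big[\langle z-\omega\rangle_+^\top BW\langle\xi(z-\omega)\rangle_+\big].$$

Let $\varphi$ be the $N(0,\sigma^2)$ density. Given $(\mathcal F,a)$, the variable $\widetilde y$ has density $f(x)=\langle\varphi(x-u)\rangle$. For any function $F$ of $G$,
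$$\langle F\rangle_+=\langle F\varphi(\widetilde y-u)\rangle/f(\widetilde y).\tag{4}$$

*Step 1: moment bounds.* With $\operatorname{sym}A=(A+A^\top)/2$, put
$$M=\frac{GWG^\top-\bar GW\bar G^\top}{d\sqrt r},\qquad N=\frac{\operatorname{sym}\big((G-\bar G)BW\bar G^\top\big)}{d\sqrt r}.$$
In every $L^p$, these matrices have spectral norm $O(r^{-1/2})$ and Frobenius norm $O(1)$. Moreover,
$$u=a^\top Ma-\operatorname{tr}M+\frac{\operatorname{tr}(W(G^\top G/d-I))}{\sqrt r},\qquad v=a^\top Na.$$
The last term in $u$ is a centered Gaussian quadratic form of variance $O(1/d)$. Thus $u$ and $\widetilde y$ are bounded in every $L^p$. By Lemma 7(a),
$$\mathbb E(\operatorname{tr}N)^2\le\frac{K^4\,\mathbb E[\|\mathcal C\|\,\|\bar G\|_F^2]}{d^2r}=O(\sqrt{r/d}).$$
In particular, $\mathbb Ev^2=O(1)$.

*Step 2: $J_2$ is negligible.* Let $\Xi=\langle(z-\omega)(z-\omega)^\top\rangle$. Its entries are $a^\top\mathcal C_{jl}a/d$, where $\mathcal C_{jl}$ are the $d\times d$ blocks of $\mathcal C$. Averaging over $a$ gives
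$$\mathbb E_a\Xi\preceq\langle G^\top G\rangle/d,\qquad \mathbb E_a\|\Xi-\mathbb E_a\Xi\|_F^2\le2\|\mathcal C\|_F^2/d^2.$$
Hence $\mathbb E\|\Xi\|=O(1)$.

The functions $\varphi(x)$ and $x^2\varphi(x)$ are bounded. Applying Cauchy–Schwarz to (4) in each direction gives
$$\|\langle z-\omega\rangle_+\|\,\|\langle\xi(z-\omega)\rangle_+\|\le O(1)\,\|\Xi\|/f(\widetilde y).$$
Because $f$ is the conditional density of $\widetilde y$, the expectation of this product on $\{|\widetilde y|\le r^{1/4}\}$ is $O(r^{1/4})$. The complementary event has probability $O(r^{-2})$, and the product is $O(r)$ in $L^2$. That event contributes $O(1)$. Since $\delta=\sigma\sqrt r$, we obtain $J_2=O(r^{-1/4})$.

*Step 3: conditional Gaussianity.* Define the bounded $\mathcal F$-measurable variables
$$\rho_{uu}=\tfrac2r\operatorname{tr}(W^2-WPWP),\qquad \rho_{uv}=\tfrac2r\operatorname{tr}(BWPW(I-P)),$$
$$\rho_{vv}=\tfrac1r\operatorname{tr}(WB^\top(I-P)BWP).$$
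Let $M^j,N^j$ denote $M,N$ evaluated at replica $G^j$. Their inner products are sums of normalized traces involving the overlaps of $G^1,G^2,\bar G$.

By (2) and Lemma 7(b), we may replace $G^{j\top}G^j/d$ by $I$ and every other overlap by $P$. Each replacement has Frobenius error $o_P(\sqrt r)$, and all factors have spectral norm $O_P(1)$. The normalized traces thus change by $o_P(1)$. It follows that, up to $o_P(1)$,
$$2M^j\cdot M^j=\rho_{uu},\qquad 2M^j\cdot N^j=\rho_{uv},\qquad 2N^j\cdot N^j=\rho_{vv},$$
while $M^1\cdot M^2$, $M^1\cdot N^2$, $N^1\cdot M^2$ and $N^1\cdot N^2$ vanish.

For a symmetric matrix $A$ of small spectral norm, diagonalization gives
$$\mathbb E_a e^{\mathrm i(a^\top Aa-\operatorname{tr}A)}=\exp\big(-\|A\|_F^2+O(\|A\|\,\|A\|_F^2)\big).$$
The replicas are independent of $a$. Fix $\lambda,\nu\in\mathbb R$, and apply this formula to $\lambda M^1+\nu N^1$ and to $\lambda(M^1-M^2)+\nu(N^1-N^2)$. Expanding the square and using Step 1, we get
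$$\mathbb E\left|\langle e^{\mathrm i(\lambda u+\nu v)}\rangle-e^{-(\rho_{uu}\lambda^2+2\rho_{uv}\lambda\nu+\rho_{vv}\nu^2)/2}\right|^2\to0.$$

The difference quotient in $\nu$ approximates $\mathrm i\langle ve^{\mathrm i\lambda u}\rangle$ with error at most $|\nu|\langle v^2\rangle/2$. Letting $d\to\infty$ and then $\nu\to0$ gives
$$\mathbb E\left|\langle ve^{\mathrm i\lambda u}\rangle-\mathrm i\lambda\rho_{uv}e^{-\rho_{uu}\lambda^2/2}\right|\to0.$$

*Step 4: computation of $J_1$.* Let $f_0$ be the $N(0,\rho_{uu}+\sigma^2)$ density. Fourier inversion, with the integrable factor $e^{-\sigma^2\lambda^2/2}$, and dominated convergence give
$$\sup_x|f(x)-f_0(x)|+\sup_x\big|\langle v\varphi(x-u)\rangle+\rho_{uv}f_0'(x)\big|\to0\quad\text{in }L^1.$$
Both $\widetilde y$ and $1/f_0(\widetilde y)$ are bounded in probability. By (4),
$$\langle v\rangle_+=\frac{\rho_{uv}\,\widetilde y}{\rho_{uu}+\sigma^2}+o_P(1).$$
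The left side and the first term on the right are bounded in $L^2$, so the error tends to zero in $L^{3/2}$.

By the tower property, $J_1=(2/\sigma)\mathbb E[\xi\langle v\rangle_+]$, with $\xi$ evaluated at the true $G$. Since $\mathbb E[\xi\widetilde y\mid\mathcal F]=\sigma$,
$$J_1=\mathbb E\frac{2\rho_{uv}}{\rho_{uu}+\sigma^2}+o(1)=\mathbb E[B\cdot\Phi_W(P)]+o(1).\qquad\square$$

**Lemma 10.** *For $h>0$ and $x\ge0$, the equation $q=(1-q)(h+xq)$ has a unique root $q_h(x)\in(0,1)$, and*
$$0\le q_h(x)-c(x)\le\sqrt h.$$
*Let $W=\operatorname{diag}(s_1,\dots,s_r)$ with $0\le s_j\le K$. Let $0\le\beta'\le K$, $h\in[\epsilon,2\epsilon]$ and $0\preceq X\preceq I$, and put*
$$E=(1+h)X-hI-\beta'(I-X)WXW.$$
*If $\|E\|_F^2/r\to0$, then $\|X-\operatorname{diag}(q_h(\beta's_j^2))\|_F^2/r\to0$, uniformly in these parameters.*

*Proof.* The function $(1-q)(h+xq)-q$ is concave, positive at $0$, and negative at $1$. This gives the unique root. At the root,
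$$q[1-x(1-q)]=h(1-q)>0.$$
Thus $q>c(x)$. Also $1-x(1-q)\ge q-c(x)$, as one checks separately for $x\le1$ and $x\ge1$. Hence $(q-c(x))^2\le h$.

For the second claim, set $A(X)=hI+\beta'WXW$ and $F(X)=I-(I+A(X))^{-1}$. Since $E=X(I+A(X))-A(X)$, we have $\|X-F(X)\|_F\le\|E\|_F$.

The map $F$ preserves the interval $0\preceq X\preceq I$, is monotone in the semidefinite order, and is $K^3$-Lipschitz in Frobenius norm. For each fixed $k$, it follows that
$$\|X-F^k(X)\|_F\le\sum_{j<k}K^{3j}\|E\|_F,\qquad F^k(0)\preceq F^k(X)\preceq F^k(I).$$
The two bounding matrices are diagonal, and their entries converge monotonically to $q_h(\beta's_j^2)$. By Dini's theorem, this convergence is uniform on the compact range of $(h,\beta's_j^2)$. Choose $k$ large and then let $\|E\|_F^2/r\to0$. □

### A.2. Proof of Theorem 2

*Proof.* Here every sensor has the matrix $W=T^{-1}\sum_{t\le T}\zeta_t\zeta_t^\top$. Multiplying $G$ by the eigenvector matrix of $W$ changes neither its law nor $\Sigma^*$. We may therefore assume that $W=\operatorname{diag}(s_1,\dots,s_r)$ and that $W$ is independent of $G$. Then $\Sigma_T=GWG^\top/d$.

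If $\tau=0$, reveal $W$ and the at most $T$ columns of $G$ with $s_j\ne0$. The remaining columns are independent of everything observed and contribute at least $r-T$ to the squared error. The zero estimator gives the matching upper bound.

Now assume $\tau>0$. The empirical law $\mu_W$ of the $s_j$ converges weakly to $\mu_\tau$ in probability. The norm $\|W\|$ is bounded in every $L^p$, and $\mathbb P(\|W\|>K)\to0$ for a suitable $K$ [14, 16]. We apply Appendix A.1 conditionally on $W$, on the event $\|W\|\le K$. By the moment bounds, the complementary event contributes $o(r)$ to each squared error below. We write $o_*(1)$ for a quantity that vanishes when first $d\to\infty$ and then $\epsilon\to0$.

Extend the sensors to an infinite sequence, and use the first $n$ of them. Here $n$ is an independent, revealed, uniformly random integer in one of the windows
$$[m,(1+\sqrt\epsilon)m]\qquad\text{or}\qquad[(1-\sqrt\epsilon)m,m].$$
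Expectations now include the average over $n$. A subscript $n$ refers to the posterior based on the first $n$ sensors.

*Step 1: an equation for the overlap.* For $0\preceq X\preceq I$, define
$$\mathcal E(X)=(1+h)X-hI-\frac nd\Phi_W(X).$$
The last term is $\beta'(X)(I-X)WXW$, where
$$\beta'(X)=\frac{4n}{d[\delta^2+2\operatorname{tr}(W^2-WXWX)]}\le\frac{4n}{\sigma^2rd}.\tag{5}$$
The function $\beta'$ is $O(r^{-1/2})$-Lipschitz in Frobenius norm. Hence $\mathcal E$ and $(n/d)\Phi_W$ are bounded in spectral norm and $O(1)$-Lipschitz in Frobenius norm.

Take $B=\mathcal E(P_n)$, which is symmetric in the $n$ sensors. Lemma 8 and exchangeability give
$$\mathbb E\big[B\cdot((1+h)P_n-hI)\big]=\mathbb E\Big[\frac nd\langle z_n\rangle_n^\top B\langle\psi_n\rangle_n\Big]+o(r).\tag{6}$$

The sequence $(\bar G_j)$ is a martingale, so $\sum_j\mathbb E\|\bar G_j-\bar G_{j-1}\|_F^2\le rd$. Averaging over the window gives $\mathbb E\|\bar G_n-\bar G_{n-1}\|_F^2=O(1)$. Eigenvalue truncation is a contraction in Frobenius norm. By Hölder's inequality,
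$$\|P_n-P_{n-1}\|_F=O(d^{-1/2})\quad\text{in }L^{3/2}.$$

The product $\|\langle z_n\rangle_n\|\,\|\langle\psi_n\rangle_n\|$ is $O(\sqrt r)$ in $L^3$. Replacing $B$ by $\mathcal E(P_{n-1})$ on the right of (6) therefore costs $O(r\sqrt{r/d})=o(r)$. Lemma 9 now applies. Changing $P_{n-1}$ back to $P_n$ afterwards costs another $o(r)$. The right side of (6) thus equals $\mathbb E[B\cdot(n/d)\Phi_W(P_n)]+o(r)$, and we conclude that
$$\mathbb E\|\mathcal E(P_n)\|_F^2=o(r).$$

*Step 2: solution of the equation.* Put $\beta'=\beta'(P_n)$. Lemma 10 gives
$$\mathbb E\|P_n-\operatorname{diag}(q_h(\beta's_j^2))\|_F^2=o(r).$$
Substituting into (5), we find
$$\beta'\Big[\sigma^2+2\int s^2\big(1-q_h(\beta's^2)^2\big)d\mu_W(s)\Big]=\frac{4n}{rd}+o_P(1).$$
Now use $|q_h-c|\le\sqrt{2\epsilon}$, the convergence of $\mu_W$, and the bound on $\beta'$, which is uniform in $\epsilon$. They give $\mathbb E|\Psi(\beta')-4\alpha|=o_*(1)$. Since $\Psi$ has slope at least $\sigma^2$, it follows that $\mathbb E|\beta'-\beta|=o_*(1)$.

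Let $D=\operatorname{diag}(c(\beta s_j^2))$. As $c$ is Lipschitz,
$$\mathbb E\|Q_n-D\|_F^2=o_*(1)\,r.\tag{7}$$
By (3), the augmented experiment has normalized risk
$$\frac1r\mathbb E\|\Sigma^*-\langle\Sigma^*\rangle_n\|_F^2=R(\alpha,\sigma,\tau)+o_*(1).\tag{8}$$
With the first window, this experiment contains all the original data. Hence $\liminf\mathcal R_d\ge R(\alpha,\sigma,\tau)$.

*Step 3: removal of the side information.* Use the second window, so that $n\le m$. Let $\mathcal D_j=(a_i,y_i)_{i\le j}$ and $\mathcal H=(W,h,Y)$, and write $\mathsf I$ for mutual information. We have
$$\mathsf I(h,Y;\mathcal D_{m+1}\mid W)\le\mathsf I(Y;G\mid h)\le\epsilon rd.$$

Given $G$ and the sensing vectors, the noiseless measurement vector is linear in $(s_1,\dots,s_r)$. It lies in a known subspace of dimension at most $r$, and its expected squared norm is $O(mr^2)$. The Gaussian capacity bound gives
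$$\mathsf I(W;\mathcal D_{m+1})\le\mathsf I(W;\mathcal D_{m+1}\mid G)=O(r\log m)=o(rd).$$
By the chain rule, the average of $\mathsf I(\mathcal H;y_{n+1}\mid\mathcal D_n,a_{n+1})$ over the window is at most $\sqrt\epsilon/\alpha+o(1)$.

This mutual information is the expected relative entropy between the two conditional laws of $y_{n+1}$, with and without $\mathcal H$. Their means are $a_{n+1}^\top\langle\Sigma_T\rangle_na_{n+1}$ and $a_{n+1}^\top\widehat Sa_{n+1}$, where $\widehat S=\mathbb E[\Sigma_T\mid\mathcal D_n]$.

For two densities $f_1,f_2$, let $\Delta=\int(\sqrt{f_1}-\sqrt{f_2})^2$. This is at most $2$ and at most their relative entropy. By Cauchy–Schwarz,
$$\Big(\int x(f_1-f_2)\Big)^2\le2\Delta\int x^2(f_1+f_2).$$
Apply this to the two conditional laws of $(y_{n+1}-r)/\sqrt r$, a variable that is bounded in $L^4$. Taking expectations and using Cauchy–Schwarz again, we obtain
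$$\mathbb E\big(a_{n+1}^\top(\langle\Sigma_T\rangle_n-\widehat S)a_{n+1}\big)^2=o_*(1)\,r.$$
For symmetric $A$, we have $\mathbb E_a(a^\top Aa)^2\ge2\|A\|_F^2$. Therefore
$$\mathbb E\|\langle\Sigma_T\rangle_n-\widehat S\|_F^2=o_*(1)\,r.\tag{9}$$

*Step 4: an estimator of the population covariance.* Write $\bar G_n/\sqrt d=UQ_n^{1/2}$, where $U$ has orthonormal columns. The Powers–Størmer inequality [18] gives
$$\|Q_n^{1/2}-D^{1/2}\|_F^2\le\|Q_n-D\|_*\le\sqrt r\,\|Q_n-D\|_F.$$
Combining this with Lemma 7(c), (7) and (9), we get
$$\mathbb E\|\widehat S-UDWU^\top\|_F^2+\mathbb E\|\langle\Sigma^*\rangle_n-UDU^\top\|_F^2=o_*(1)\,r.\tag{10}$$

Define $\phi(x)=0$ for $x\le0$, and
$$\phi\Big(s-\frac1{\beta s}\Big)=1-\frac1{\beta s^2}\qquad\text{for }s>\beta^{-1/2}.$$
The function $\phi$ is $2\sqrt\beta$-Lipschitz and satisfies $\phi(s\,c(\beta s^2))=c(\beta s^2)$ for all $s\ge0$. Applied to eigenvalues, it therefore gives $\phi(UDWU^\top)=UDU^\top$.

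A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm, as is seen by expanding in the two eigenbases. By (10), the estimator $\widehat\Sigma=\phi(\widehat S)$ satisfies
$$\mathbb E\|\widehat\Sigma-\langle\Sigma^*\rangle_n\|_F^2=o_*(1)\,r.$$
This estimator uses only the original data and the independent integer $n$. By (8), its normalized risk is $R(\alpha,\sigma,\tau)+o_*(1)$. Hence $\limsup\mathcal R_d\le R(\alpha,\sigma,\tau)$. □

### A.3. Proof of Corollary 4

*Proof.* (a) Let $s_+=(1+\tau^{-1/2})^2$ be the top of the support of $\mu_\tau$. The risk equals $1$ exactly when $\beta\le s_+^{-2}$, that is, when $4\alpha\le\Psi(s_+^{-2})$. At that argument, $g$ is linear on the support, so
$$\Psi(s_+^{-2})=\frac{\sigma^2+2(1+1/\tau)}{s_+^2}=4\alpha_c(\tau).$$
As a function of $x=\tau^{-1/2}$, the threshold has a derivative with the sign of $x-x^2-2-\sigma^2$, which is negative. Its limits at $\tau=0$ and $\tau=\infty$ are immediate.

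(b) By (a), $\beta>1$ at $\tau=\infty$. Equation (1) then reads $\sigma^2/\theta+4-2\theta=4\alpha$ with $\theta=1/\beta$. This gives the stated value of $\theta$ and the risk $2\theta-\theta^2$.

By continuity, for large $\tau$ we have $\beta s^2>1$ throughout the support of $\mu_\tau$. Write $\theta_\tau=1/\beta$ and $m_k=\int s^{-k}d\mu_\tau$. Then
$$\sigma^2/\theta_\tau+4-2\theta_\tau m_2=4\alpha,\qquad R=2\theta_\tau m_2-\theta_\tau^2m_4.$$
Taylor expansion about $s=1$ gives $m_2=1+3/\tau+O(\tau^{-3/2})$ and $m_4=1+10/\tau+O(\tau^{-3/2})$. The first equation yields
$$\theta_\tau=\theta-\frac{6\theta^3}{(\sigma^2+2\theta^2)\tau}+O(\tau^{-3/2}).$$
Substitution into the second proves the expansion. □

### A.4. Proof of Theorem 5

*Proof.* Reveal all the $W_i$, together with $h$ and $Y$. This can only reduce the risk.

The key observation is that each sensor contributes at most one unit to the trace in Lemma 8. For $0\preceq X\preceq I$ and $V=I-X$,
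$$\operatorname{tr}(W^2-WXWX)=\operatorname{tr}(WVWV)+2\operatorname{tr}(VWXW),$$
and both traces on the right are nonnegative. Hence
$$\operatorname{tr}\Phi_W(X)\le1\qquad\text{for every }W\succeq0.$$

Fix a constant $K_1$. Apply Lemma 9 with $B=I$, using all the other sensors as $\mathcal J$. For the full posterior, and conditionally on the sensor matrices, we obtain
$$\mathbb E[\langle z_i\rangle^\top\langle\psi_i\rangle]\le1+o(1)\qquad\text{whenever }\|W_i\|\le K_1,$$
uniformly in $i$. For the remaining sensors, Cauchy–Schwarz gives the bound $2\sqrt r\,\|W_i\|/\sigma$.

Let $A_i$ be the matrix with rows $\sqrt{w_{it}}\,\zeta_t^\top$, so that $\|W_i\|\le K\|A_i\|^2$. Gordon's inequality and Gaussian concentration [16] give
$$\mathbb E\|A_i\|\le\Big(\sum_tw_{it}\Big)^{1/2}+\big(r\max_tw_{it}\big)^{1/2}\le1+\sqrt K,$$
$$\mathbb P(\|A_i\|>1+\sqrt K+x)\le e^{-rx^2/(2K)}.$$
With $K_1=K(2+\sqrt K)^2$, it follows that $\sqrt r\,\mathbb E[\|W_i\|\mathbf 1_{\{\|W_i\|>K_1\}}]\to0$ uniformly in $i$.

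Summing over the sensors in Lemma 8 therefore gives
$$\mathbb E\operatorname{tr}P\le\frac md+2\epsilon r+o(r).$$
Since $0\preceq P\preceq I$, each $\mathbb EP_{jj}$ lies in $[0,1]$, and
$$\mathbb E\operatorname{tr}(\Gamma P\Gamma P)\le\sum_j\gamma_j^2\,\mathbb EP_{jj}\le\sum_{j\le m/d}\gamma_j^2+2K^2\epsilon r+o(r).$$
Substitute this into (3) and let $\epsilon\to0$. □

### A.5. Proof of Corollary 6

*Proof.* The case $\tau=0$ is immediate. For $\tau>0$, the solution of (1) increases to a limit $\beta_0\in(0,\infty]$ as $\sigma\downarrow0$. Recall that $\mu_\tau$ gives mass $\min\{\tau,1\}$ to $(0,\infty)$.

If $\beta_0<\infty$, then $\int g(\beta_0s^2)d\mu_\tau=2\alpha$. Since $g<2$, this forces $\tau>\alpha$. If $\beta_0=\infty$, monotone convergence in (1) gives $\min\{\tau,1\}\le\alpha$. As $\alpha<1$, we conclude that $\beta_0=\infty$ exactly when $\tau\le\alpha$.

For $\tau\le\alpha$, the function $c(\beta s^2)$ tends to $1$ at every $s>0$, so $R_0=1-\tau$. For $\tau>\alpha$, use the inequality $g(x)>2c(x)^2$, valid for all $x>0$. It gives
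$$\int c(\beta_0s^2)^2d\mu_\tau<\frac12\int g(\beta_0s^2)d\mu_\tau=\alpha,$$
so $R_0>1-\alpha$.

Finally, take $\tau=\infty$. For $\alpha\le1/2$, Corollary 4(a) gives $R_0=1$. For $\alpha>1/2$, we have $\theta\to2(1-\alpha)$ in Corollary 4(b), which gives $R_0=4\alpha(1-\alpha)$. □
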